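# On the Support Points of a Greedy Estimator for Mixtures of Densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

A greedy mixture estimator adds one component per iteration. When the data come from a finite mixture, for how long can it run before it selects components that are not there? This is answered for the equal weight algorithm based on the empirical characteristic function. For Gaussian scale mixtures, and related one parameter models, the selected points always cluster around the true ones if the input is exact. With $n$ observations and almost any mixing weights, there is a transition at $n^{3/4}$ iterations. Before it, the probability of clustering tends to one. After it, the probability tends to an explicit constant strictly between zero and one half. For location mixtures, an unsuitable weighting of the frequencies produces infinitely many false points even with exact input.

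**Key Words:** Early Stopping, Empirical Characteristic Function, Finite Mixture, Greedy Algorithm, Kernel Herding, Support Recovery, Total Positivity.

## 1 Introduction

Greedy estimators of mixtures (Li and Barron, 2000, Klemelä, 2007) descend from the approximation schemes of Jones (1992) and Barron (1993). The version in Sancetta (2013) fits the empirical characteristic function by an equally weighted average of $J$ components, and attains the parametric rate when $J/\ln J\gtrsim n$. Section 3.6 of that paper raises the possibility that, for a finite mixture, the selected parameters cluster around the true ones. It reports experiments with Gaussian scale mixtures in which they did not, suggests local minima as the cause, and leaves the matter open.

The question asked here is whether clustering depends on how long the algorithm runs. It does. The algorithm never quite settles on the true points, and its small deviations accumulate into a penalty of order $j^{1/3}$ against false points at iteration $j$. Sampling error accumulates at rate $jn^{-1/2}$, and catches up at $j\asymp n^{3/4}$. Beyond that order, clustering fails more often than not, even when every minimization is global. That the accumulated deviations act as a penalty, rather than a reward, is a consequence of total positivity, and can fail without it.

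The algorithm is closely related to kernel herding (Chen et al., 2010). That literature bounds the error of the average (e.g., Bach et al., 2012, Pronzato, 2023, and Harks, 2026, for polytopes), and a vanishing average error is compatible with infinitely many false points. Results on the support are available for exact minimizers of explicitly penalized criteria (Duval and Peyré, 2015, De Castro et al., 2021). Chebyshev systems were used to construct dual certificates by Schiebinger et al. (2018) and Duval (2020), and variation diminishing is used by Logarajah et al. (2026) to study stationary points of kernel discrepancies. The zero counting below is in that tradition. Here it is applied to a kernel in two variables, in order to control every iterate of an unpenalized recursion.

The results are stated in Section 2. Section 3 discusses them and treats elliptic, copula and location models. Section 4 contains the proofs.

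### 1.1 Statement of the Problem

Let $\{f_\theta:\theta\in\Theta\}$ be characteristic functions on $\mathbb R^K$, where $\Theta$ is a closed interval, possibly unbounded. For a law $G$ on $\Theta$, put $f_G=\int f_\theta\,dG(\theta)$. The observations $X_1,\dots,X_n$ are independent with characteristic function

$$f:=f_P=\sum_{i=1}^kp_if_{\theta_i},$$

where $k\ge2$, $p_i>0$, and the $\theta_i$ are distinct interior points of $\Theta$. The empirical characteristic function is $\hat f_n$.

Given a positive integrable weight $w$, these functions belong to the real Hilbert space $H$ with inner product $\langle g,h\rangle=\operatorname{Re}\int g\bar h\,w\,dt$ and norm $|\cdot|$. Write $f_i,f_i',f_i'',f_i'''$ for $f_\theta$ and its derivatives in $\theta$ at $\theta_i$, and set

$$g_\theta=f_\theta-f,\qquad v_i=g_{\theta_i},\qquad L=\operatorname{span}\{v_i,f_i':i\le k\}.$$

Let $\Pi$ be the orthogonal projection onto $L^\perp$. Distance from the true support is measured by

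$$d(\theta)=\min\{1,|\theta-\theta_1|,\dots,|\theta-\theta_k|\}.$$

The object of interest is $D_J=\max_{J/2<j\le J}d(\hat\theta_j)$, where $\hat\theta_j$ is the point selected at iteration $j$. Early iterations must be left out: $\hat\theta_1$, for example, is the best fit by a single component.

## 2 The Points Selected by the Algorithm

Table 1 gives the algorithm of Sancetta (2013) with input $y$, which is either $\hat f_n$ or $f$. The minima are assumed to be attained, and ties are broken by any measurable rule.

**TABLE 1**

> Start from $F_0=0$. For $j=1,\dots,J$:
>
> $\hat\theta_j\in\arg\min_{\theta\in\Theta}\left|y-\frac{j-1}{j}F_{j-1}-\frac1jf_\theta\right|$
>
> $F_j=\frac{j-1}{j}F_{j-1}+\frac1jf_{\hat\theta_j}$

The following conditions are used.

**Condition 1** *The map $\theta\mapsto f_\theta\in H$ is continuous, and three times continuously differentiable near each $\theta_i$. The $4k$ vectors $f_i,f_i',f_i'',f_i'''$ are linearly independent. The law of $X_1$ has support $\mathbb R^K$.*

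**Condition 2** *For some $c>0$ and all $\theta,\theta'\in\Theta$,*

$$\Gamma(\theta,\theta'):=\langle\Pi g_\theta,\Pi g_{\theta'}\rangle\ge c\,d(\theta)^2d(\theta')^2.$$

**Condition 3** *There is an $i$ such that $\sum_lm_l\langle v_l,f_i'\rangle\ne0$ for all non-negative integers $m_1,\dots,m_k$ with $m_i=1$ and $\sum_lm_l\le1/p_i$.*

With exact input, the points cluster.

**Theorem 1** *Let $y=f$. Under Conditions 1 and 2, $d(\hat\theta_j)\to0$. If Condition 3 also holds, $D_J\asymp J^{-1/3}$ as $J\to\infty$.*

For the main result, let $\mathbb G$ be the Gaussian limit in $H$ of $\sqrt n(\hat f_n-f)$, and define

$$\alpha=\Pr\left(\langle\mathbb G,\Pi g_\theta\rangle\le0\text{ for all }\theta\in\Theta\right).$$

**Theorem 2** *Let $y=\hat f_n$ and $J=J_n\to\infty$. Take any $\epsilon_n\to0$ with $\epsilon_n\min\{J,n\}^{1/6}\to\infty$, and put $\alpha_n=\Pr(D_J\le\epsilon_n)$. Under Conditions 1-3, $0<\alpha<1/2$ and the following hold.*

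*(i) If $J/n^{3/4}\to0$, then $\alpha_n\to1$. In fact, for some constants $c,C>0$, $cJ^{-1/3}\le D_J\le CJ^{-1/3}$ with probability tending to one.*

*(ii) If $J\asymp n^{3/4}$, then $\alpha<\liminf\alpha_n\le\limsup\alpha_n<1$.*

*(iii) If $J/n^{3/4}\to\infty$, then $\alpha_n\to\alpha$. With probability tending to $1-\alpha$, at least $\epsilon_nJ/\sqrt n$ indices $j\in(J/2,J]$ have $d(\hat\theta_j)>\epsilon_n$. This part does not need Condition 3.*

Fixing $\theta'$ in Condition 2 gives an $\eta\in H$ such that

$$\langle\eta,g_\theta\rangle\ge d(\theta)^2\quad\text{for all }\theta\in\Theta.\tag{1}$$

Together with Condition 1, this identifies $P$ among all mixing laws. It is not enough for clustering.

**Theorem 3** *Let $y=f$. Suppose that Conditions 1 and 3 and (1) hold, and that some $\theta^\dagger$ satisfies $\langle\Pi g_{\theta^\dagger},f_i''\rangle<0$ for every $i$. Then, for each small enough $\epsilon>0$, as $J\to\infty$,*

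$$\#\{j\le J:d(\hat\theta_j)>\epsilon\}\asymp J^{1/3}.$$

## 3 Discussion

### 3.1 Remarks on Conditions

The space $L$ consists of the first order effects of changing the weights and positions of the true components. Hence $\Pi g_\theta$ is the part of component $\theta$ that such changes cannot imitate. Condition 2 says that these parts are positively correlated. Any past departure from the support then discourages all future departures. In the applications, this requires no minimal separation between the $\theta_i$.

Condition 3 excludes an arithmetic coincidence. It ensures that the residual pushes the selected point by different amounts on visits to $\theta_i$ that are close in time. It always fails for equal weights. Such mixtures are covered by the first claim of Theorem 1 and by Theorem 2(iii), but no transition point is claimed for them.

### 3.2 Remarks on Results

The choice $J/\ln J\gtrsim n$ falls under Theorem 2(iii). False points then occur with limiting probability above one half, so local minima are not needed to explain them.

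Early stopping removes the false points, at a price. By Lemma 2, $|F_J-f|=O_p(n^{-1/2})$ in cases (ii) and (iii). In case (i), Lemma 3 and (1) give $\sqrt n|F_J-f|\to\infty$ in probability. Thus no deterministic $J_n\to\infty$ gives both the parametric rate and clustering with probability tending to one.

The constant $\alpha$ comes from a tangent cone projection, as in Chernoff (1954). The event defining it is analogous to the gradient criterion for the mixture likelihood (Lindsay, 1995).

All constants depend on $P$ and $w$. The results concern a scalar mixing parameter, and the limit inside the window (ii) is not identified.

### 3.3 Applications

#### 3.3.1 Elliptic Densities and Copulae

Let

$$f_\theta(t)=\exp\{-\langle t,(\Sigma_0+\theta\Sigma_1)t\rangle/2\},\tag{2}$$

where the matrices are symmetric, $\Sigma_1\neq0$, and $\Sigma_0+\theta\Sigma_1$ is positive semi-definite on $\Theta$ and positive definite at each $\theta_i$.

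Taking $\Sigma_0=0$ and $\Theta=[0,\infty)$ gives Gaussian scale mixtures. Taking $\Sigma_0=I$, $\Sigma_1=1_K1_K^\top-I$ and $\Theta=[0,1]$ gives mixtures of equicorrelated Gaussian copulae, with the margins transformed to standard normal.

**Corollary 1** *In model (2), Conditions 1 and 2 hold for every $P$ as in Section 1.1 and every $w$. For given support points, Condition 3 holds for all weight vectors outside finitely many hyperplane sections of the simplex. If $k=2$, it holds whenever $p_1\ne1/2$.*

#### 3.3.2 Location Model

Let $K=1$, $\Theta=\mathbb R$ and

$$f_\theta(t)=\exp\{\mathrm i\theta t-t^2/2\}.\tag{3}$$

Here the answer depends on $w$. The first case includes the weight used in the simulations of Sancetta (2013).

**Corollary 2** *In model (3) with $w(t)=e^{-ht^2}$, $h>0$, the conclusions of Corollary 1 hold.*

**Corollary 3** *In model (3), let $k=2$ and $\theta_1=-\theta_2=\arccos(1/4)$. There is a smooth, positive, integrable $w$ for which Theorem 3 applies for every $p_1\ne1/2$.*

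## 4 Proofs

Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $j$, $J$ or $y$. Let $i(j)$ index a support point nearest to $\hat\theta_j$, and write

$$\xi=y-f,\qquad d_j=d(\hat\theta_j),\qquad A_J=\sum_{j\le J}d_j^2,\qquad\hat g_j=g_{\hat\theta_j},$$

$$R_j=\sum_{l<j}\hat g_l-j\xi,\qquad U_j=(I-\Pi)R_j,\qquad\psi(R)=\inf_\theta|R+g_\theta|^2-|R|^2.$$

Then $\hat\theta_j$ attains $\psi(R_j)$, and $R_{j+1}=R_j+\hat g_j-\xi$. Characteristic functions are uniformly bounded in $H$. Hence, with $\theta_i$ nearest to $\theta$, Taylor's formula gives

$$|g_\theta-v_i|\le Cd(\theta),\qquad|\Pi g_\theta|\le Cd(\theta)^2.\tag{4}$$

Under Condition 2,

$$\langle\Pi R_j,g_\theta\rangle\ge cA_{j-1}d(\theta)^2-j\langle\xi,\Pi g_\theta\rangle.\tag{5}$$

The two terms on the right are the penalty and the sampling error described in the Introduction.

### 4.1 Proof of Theorem 1

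The lemmata allow $\xi\neq0$, as they are also used for Theorem 2. The first supplies a bounded potential.

**Lemma 1** *There are $\delta_0,\rho>0$ with the following property. Suppose that $|u_i-v_i|\le\delta_0$ for all $i$, and that $\sum q_iu_i=0$ for a probability vector with $q_i\ge p_i/2$. For $R\in H$, let $T$ be its projection onto the span of the $u_i$, and put $V(R)=\min\{|T|,\rho\}^2$. Then, for each $i$,*

$$\begin{aligned}|R+u_i|^2-|R|^2&\le V(R+u_i)-V(R)&&\text{if }|T+u_i|\le\rho,\\ \min_l|R+u_l|^2-|R|^2&\le V(R+u_i)-V(R)-1&&\text{otherwise.}\end{aligned}$$

*Moreover, $V$ is $2\rho$-Lipschitz.*

**Proof.** The identity $|R+u_l|^2-|R|^2=|T+u_l|^2-|T|^2$ gives the first line.

For small $\delta_0$, the vectors $u_1,\dots,u_{k-1}$ form a basis of the span that is close to the independent vectors $v_1,\dots,v_{k-1}$. Hence $\max_l|\langle T,u_l\rangle|\ge c|T|$. Since $\sum q_l\langle T,u_l\rangle=0$, it follows that $\min_l\langle T,u_l\rangle\le-c|T|$. For large $\rho$, the left side of the second line is therefore at most $-1$, while $V(R+u_i)=\rho^2\ge V(R)$. The Lipschitz bound is immediate. ■

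Next, the output is compared with the projection $\bar y$ of $y$ onto the closed convex hull of $\{f_\theta\}$.

**Lemma 2** *Under Condition 1 and (1), if $|\xi|$ is below a small constant, then for all $J$,*

$$|F_J-\bar y|\le C\left(J^{-2/3}+|\xi|^{1/4}J^{-1/2}\right),\tag{6}$$

$$|R_J|+A_J\le C\left(J^{1/3}+J|\xi|\right).\tag{7}$$

**Proof.** Fix $J$. Since $|\bar y-f|\le|\xi|$, there is a law $G$ with $|f_G-\bar y|\le J^{-2}$ and $|f_G-f|\le2|\xi|$. By (1), $\int d^2\,dG\le C|\xi|$.

Partition $\Theta$ according to the nearest support point, and let $q_i$ be the $G$-mass of cell $i$. By (4), $\sum(q_i-p_i)f_i=O(|\xi|^{1/2})$, so $q_i\ge p_i/2$. Let $G_i$ be $G$ conditioned on cell $i$, and put $u_i=f_{G_i}-f_G$. Then

$$\sum q_iu_i=0,\qquad|u_i-v_i|\le C|\xi|^{1/2},\qquad\int|f_\theta-f_{G_i}|^2dG_i\le C|\xi|.$$

Put $S_j=j(F_j-f_G)$ and $s(\theta)=\langle f_G-y,f_\theta-f_G\rangle$. The point $\hat\theta_j$ minimizes

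$$|S_{j-1}+f_\theta-f_G|^2+2js(\theta).$$

The projection inequality $\langle\bar y-y,f_\theta-\bar y\rangle\ge0$ gives $s\ge-CJ^{-2}$. As $\int s\,dG=0$, also $\int s\,dG_i\le CJ^{-2}$. Bounding the minimum by the average under $G_i$ yields, for all $i$ and $j\le J$,

$$|S_j|^2\le|S_{j-1}+u_i|^2+C(|\xi|+J^{-1}).$$

Now $S_j=S_{j-1}+u_{i(j)}+O(d_j+|\xi|^{1/2})$. By Lemma 1,

$$|S_j|^2-|S_{j-1}|^2\le V(S_j)-V(S_{j-1})+C\left(d_j+|\xi|^{1/2}+J^{-1}\right).$$

Sum over $j$, and use $\sum_{j\le J}d_j\le(JA_J)^{1/2}$ together with

$$A_J\le J\langle\eta,F_J-f\rangle\le C(|S_J|+J|\xi|).$$

The result is

$$|S_J|^2\le C\left(1+(J|S_J|)^{1/2}+J|\xi|^{1/2}\right).$$

Thus $|S_J|\le C(J^{1/3}+J^{1/2}|\xi|^{1/4})$, which gives (6). Since $J^{1/2}|\xi|^{1/4}=(J^{1/3})^{3/4}(J|\xi|)^{1/4}$, (7) follows. ■

The following shows that the penalty in (5) does build up.

**Lemma 3** *Under Conditions 1 and 3 and (1), if $J$ is large and $|\xi|\le J^{-2/3}$, then $\sum_{J/2<j\le J}d_j^2\ge cJ^{1/3}$.*

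**Proof.** By (7), $|R_j|\le CJ^{1/3}$ for $j\le J+1$, and $\sum_{j\le J}d_j\le CJ^{2/3}$. Hence $\sum_{J/2<j\le J}v_{i(j)}=O(J^{2/3})$.

Take $i$ from Condition 3, and call $j\in(J/2,J]$ a visit if $i(j)=i$. By linear independence of the $f_l$, there are $p_iJ/2+O(J^{2/3})$ visits. Put $r=\lfloor1/p_i\rfloor$. At most $J/(2r+2)$ gaps between consecutive visits exceed $r$. Since $1/(r+1)<p_i$, at least $cJ$ pairs $a<b$ of consecutive visits have $b-a\le r$.

At any visit $a$,

$$|\langle R_a+v_i,f_i'\rangle|\le CJ^{1/3}d_a.$$

For small $d_a$, this follows from the first order condition $\langle R_a+\hat g_a,f'_{\hat\theta_a}\rangle=0$. Otherwise it follows from the bound on $|R_a|$. Subtracting the expressions at $a$ and $b$, and using the recursion for $R_j$,

$$\Big|\sum_{a\le j<b}\langle v_{i(j)},f_i'\rangle\Big|\le CJ^{1/3}\sum_{j=a}^bd_j+C|\xi|.$$

The sum on the left is one of the finitely many non-zero numbers in Condition 3. Therefore $\sum_{j=a}^bd_j^2\ge cJ^{-2/3}$. Each $j$ lies in at most two of these intervals, so summing over the pairs proves the lemma. ■

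To pass from sums to individual iterates, the component of the residual in $L$ must be controlled.

**Lemma 4** *Suppose Condition 1 holds.*

*(a) $\psi(R_j)\le C-c|U_j|^2/(1+|R_j|)$.*

*(b) Put $M=1+\max_{j\le J}|R_j|$. If $\langle\Pi R_j,g_\theta\rangle\ge0$ for all $\theta$ and $j_0\le j\le J$, then $|U_j|\le|U_{j_0}|+C(M^{1/2}+M|\xi|)$ for these $j$.*

*(c) If $\lambda>0$ and $\langle\Pi R_j,g_\theta\rangle\ge\lambda d(\theta)^2$ for all $\theta$, then $d_j\le C(1+|U_j|)/\lambda$.*

**Proof.** (a) For any law $Q$, $\psi(R_j)\le C+2\langle R_j,f_Q-f\rangle$. Let $\delta$ be small, of either sign. Reweighting $P$ gives $f_Q-f=\delta v_i$, and moving one atom gives $f_Q-f=p_i\delta f_i'+O(\delta^2)$. One of the numbers $|\langle U_j,v_i\rangle|$, $|\langle U_j,f_i'\rangle|$ is at least $c|U_j|$. Hence, for all $\delta\geq0$ below a constant,

$$\psi(R_j)\le C-c\delta|U_j|+C\delta^2|R_j|.$$

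Take $\delta$ to be a small multiple of $|U_j|/(1+|R_j|)$.

(b) Splitting $|R_j+\hat g_j|^2=|R_j|^2+\psi(R_j)$ along $L$ and $L^\perp$ gives

$$|U_{j+1}|^2-|U_j|^2\le\psi(R_j)-2\langle\Pi R_j,\hat g_j\rangle+C|\xi|(1+|U_j|).\tag{8}$$

By (a), the right side is negative when $|U_j|\ge C(M^{1/2}+M|\xi|)$. In any case, $|U_{j+1}-U_j|\le C$. The claim follows by induction.

(c) Comparing $\hat\theta_j$ with $\theta_{i(j)}$, and using (4),

$$0\ge|R_j+\hat g_j|^2-|R_j+v_{i(j)}|^2\ge2\lambda d_j^2-C(1+|U_j|)d_j.\qquad■$$

**Lemma 5** *Under Conditions 1-3, there is a $c_1>0$ such that $|\xi|\le c_1J^{-2/3}$ implies $d_j\le Cj^{-1/3}$ for all $j\le J$.*

**Proof.** Put $\lambda_j=j^{1/3}$. Take $c_1$ small and $j_0$ a large constant. By (4), (5), (7) and Lemma 3, for $j_0\le j\le J$,

$$|R_j|\le C\lambda_j,\qquad\langle\Pi R_j,g_\theta\rangle\ge c\lambda_jd(\theta)^2.$$

Lemma 4(b) and (c), with horizon $j$, give the preliminary bound $d_j\le Cj^{-1/6}$. By Lemma 4(c), it remains to show that $|U_j|\le C$.

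Use Lemma 1 with $u_i=v_i$, and let $T_j$ be the corresponding projection of $R_j$. Call $j$ regular if $|T_j+v_{i(j)}|\le\rho$. Put $b_j=2|\langle U_j,f'_{i(j)}\rangle|$ for regular $j$, and $b_j=\lambda_j$ otherwise. Then

$$\psi(R_j)\le V(R_j+v_{i(j)})-V(R_j)+(C-b_j)/\lambda_j.$$

For regular $j$, this follows by trying $\theta=\theta_{i(j)}\pm1/\lambda_j$ and applying the first line of Lemma 1. Otherwise it follows from the second line.

Set $E_j=|U_j|^2-V(R_j)$. By (8) and $|\xi|\le\lambda_j^{-2}$,

$$E_{j+1}-E_j\le\frac{C-b_j}{\lambda_j}+Cd_j-c\lambda_jd_j^2\le\frac{C'-b_j}{\lambda_j}.\tag{9}$$

No proper subset of the $v_i$ has zero in its convex hull. Hence a sum of $m$ such vectors that omits an index has norm at least $cm$. Fix $m$ large, and consider the block $j\le l<j+m\le J$, where $j$ exceeds a constant depending on $m$.

Suppose all its indices are regular. Then $T_j$ and $T_{j+m}$ are bounded by a constant free of $m$, and

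$$T_{j+m}-T_j=\sum_lv_{i(l)}+O(mj^{-1/6}).$$

So every support point is visited in the block. Since $|U_l-U_j|\le Cm$ and $T_j$ is bounded, $\max_lb_l\ge c|U_j|-C$. The same inequality holds if some index is not regular, because $|U_j|\le C\lambda_j$.

Summing (9) over the block gives $E_{j+m}\le E_j$ whenever $|U_j|$ exceeds a constant. As $V$ and the increments of $U_j$ are bounded, so is $U_j$. ■

**Proof.** [Theorem 1] If $A_J$ is bounded, then $d_j\to0$. Suppose instead that $A_J\to\infty$. By (5), Lemma 4(b) applies from $j_0=1$, so $\max_{j\le J}|U_j|\le CM^{1/2}$. By (4), $M\le1+CM^{1/2}+CA_{J-1}$, and hence $M\le C(1+A_{J-1})$. Now (5) and Lemma 4(c) give

$$d_J\le C(1+A_{J-1})^{1/2}/A_{J-1}\to0.$$

The second claim follows from Lemmata 3 and 5. ■

### 4.2 Proof of Theorem 2

Let $\mathcal T$ be the closed convex cone generated by the $g_\theta$, and let $\operatorname{pr}$ be the projection onto it. Since $\sum p_iv_i=0$, the cone contains $\pm v_i$. Difference quotients then show that it contains the closed cone

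$$\mathcal T_0=L+\Big\{\sum_ia_if_i'':a_i\ge0\Big\}.$$

Define two Lipschitz, positively homogeneous functions on $H$:

$$\Delta(z)=\operatorname{dist}(\operatorname{pr}z,\mathcal T_0),\qquad\mu(z)=\sup_{d(\theta)>0}\frac{\langle z,\Pi g_\theta\rangle}{d(\theta)^2}.$$

Thus $\alpha=\Pr(\mu(\mathbb G)\le0)$.

**Lemma 6** *Under Conditions 1 and 2, $\Pr(\mu(\mathbb G)=0)=0$ and $0<\alpha<1/2$. Almost surely, $\mu(\mathbb G)>0$ implies $\Delta(\mathbb G)>0$.*

**Proof.** Let $H_0$ be the closed span of the $g_\theta$. If $\langle z,\mathbb G\rangle$ has variance zero, the continuous function $x\mapsto\langle z,e^{\mathrm i\langle\cdot,x\rangle}\rangle$ is constant on the support of $X_1$, which is $\mathbb R^K$. So $z\perp H_0$.

Consequently, $\langle z,\mathbb G\rangle$ is non-degenerate for $0\ne z\in H_0$. Also, $H_0$ lies in the support of $\mathbb G$, which is the closure of the range of its covariance operator.

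The vector $\eta$ obtained from Condition 2 lies in $H_0$ and has $\mu(-\eta)<0$. Hence $\alpha>0$, and some $h$ in the range of the covariance operator has $\mu(-h)<0$. Write $\mathbb G=\zeta h+\mathbb G'$, with $\zeta$ a non-degenerate normal variable independent of $\mathbb G'$. The function $s\mapsto\mu(sh+\mathbb G')$ is strictly increasing, so $\Pr(\mu(\mathbb G)=0)=0$.

The events $\mu(\mathbb G)<0$ and $\mu(-\mathbb G)<0$ are disjoint, and each has probability $\alpha$. By Condition 1, there are two linearly independent vectors of the form $\Pi g_\theta$. Their inner products with $\mathbb G$ have opposite signs with positive probability. Thus $2\alpha<1$.

For the last claim, put $r=\operatorname{pr}\mathbb G-\mathbb G$. Then $\langle r,\cdot\rangle\ge0$ on $\mathcal T$, and $r\perp\operatorname{pr}\mathbb G$. Suppose $\Delta(\mathbb G)=0$, so that

$$\operatorname{pr}\mathbb G\in L+\sum_{i\in I}a_if_i''$$

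for some set $I$ and some $a_i>0$. It follows that $r$ is orthogonal to $L_I=L+\operatorname{span}\{f_i'':i\in I\}$. Therefore $r=-\Pi_I\mathbb G$, where $\Pi_I$ projects onto $L_I^\perp$.

If $I$ is empty, then $\mu(\mathbb G)\le0$. If $i\in I$, the non-negative function $\langle r,g_\theta\rangle$ vanishes at $\theta_i$ together with two derivatives. Its third derivative must vanish too, so $\langle\mathbb G,\Pi_If_i'''\rangle=0$. Since $0\ne\Pi_If_i'''\in H_0$, this has probability zero for each of the finitely many pairs $(I,i)$. ■

**Proof.** [Theorem 2] Put $Z_n=\sqrt n\,\xi$ and $\tau_n=J/n^{3/4}$. By the central limit theorem in $H$, $Z_n$ converges in law to $\mathbb G$.

*Clustering when the sampling error is small.* The hypothesis of Lemma 5 reads $|Z_n|\le c_1\tau_n^{-2/3}$. In case (i), its probability tends to one, and Lemmata 3 and 5 give the result. From now on, $\tau_n$ is bounded away from zero.

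*Clustering when the sampling error has a favourable sign.* Fix $\gamma>0$, and suppose $\mu(Z_n)<-\gamma$ and $|Z_n|<1/\gamma$. By (5), for every $j$,

$$\langle\Pi R_j,g_\theta\rangle\ge\gamma jn^{-1/2}d(\theta)^2.$$

Since $J^{1/3}\le CJn^{-1/2}$, (7) gives $M\le C_\gamma Jn^{-1/2}$. By Lemma 4(b) and (c),

$$D_J\le C_\gamma\left((Jn^{-1/2})^{-1/2}+n^{-1/2}\right)\le C_\gamma\left(J^{-1/6}+n^{-1/2}\right)=o(\epsilon_n).$$

The portmanteau theorem and Lemma 6 give $\liminf\alpha_n\ge\alpha$ on letting $\gamma\to0$.

In case (ii), Lemma 5 also gives clustering when $Z_n$ lies in the open set

$$\{z:\mu(z)>0,\ |z|<c_1\inf_n\tau_n^{-2/3}\}.$$

This set is disjoint from those just used. By homogeneity it meets the support of $\mathbb G$, which is a linear space. Hence $\liminf\alpha_n>\alpha$.

*False points.* Let $\mathcal M$ be the closed convex hull of $\{f_\theta\}$. The sets $\sqrt n(\mathcal M-f)$ increase to a dense subset of $\mathcal T$, so the projections onto them converge pointwise to $\operatorname{pr}$ (Zarantonello, 1971). Being 1-Lipschitz, they converge uniformly on compact sets. By tightness,

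$$\sqrt n(\bar y-f)=\operatorname{pr}Z_n+o_p(1).$$

Let $\bar g$ be the average of $\hat g_j$ over $J/2<j\le J$. Applying (6) at $J$ and $\lfloor J/2\rfloor$,

$$|\sqrt n\,\bar g-\operatorname{pr}Z_n|\le C\left(\tau_n^{-2/3}+\tau_n^{-1/2}|Z_n|^{1/4}\right)+o_p(1).$$

In particular, $\sqrt n|\bar g|=O_p(1)$.

Let $N$ count the $j\in(J/2,J]$ with $d_j>\epsilon_n$. Taylor's formula gives $\operatorname{dist}(g_\theta,\mathcal T_0)\le Cd(\theta)^3$. By convexity of the distance and (1),

$$\operatorname{dist}(\bar g,\mathcal T_0)\le C\epsilon_n|\bar g|+CN/J.$$

Combining the last two displays,

$$C\frac{\sqrt n\,N}{J}\ge\Delta(Z_n)-C\left(\tau_n^{-2/3}+\tau_n^{-1/2}|Z_n|^{1/4}\right)-o_p(1).\tag{10}$$

If $\tau_n\to\infty$, (10) and Lemma 6 give

$$\liminf\Pr\left(N\ge\epsilon_nJ/\sqrt n\right)\ge\Pr(\Delta(\mathbb G)>0)\ge1-\alpha.$$

Together with $\liminf\alpha_n\ge\alpha$, this proves (iii), without Condition 3.

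In case (ii), the right side of (10) is at least $\Delta(Z_n)-C(1+|Z_n|^{1/4})-o_p(1)$. By Lemma 6, the support of $\mathbb G$ contains a point with $\Delta>0$. Its large multiples lie in the open set $\{z:\Delta(z)>1+C(1+|z|^{1/4})\}$, which therefore has positive probability. So $\liminf\Pr(N>0)>0$, completing (ii). ■

### 4.3 Proof of Theorem 3

**Proof.** Let $N$ be the count in the statement. By (7), $N\le A_J/\epsilon^2\le C\epsilon^{-2}J^{1/3}$.

For the lower bound, $\Gamma(\theta^\dagger,\cdot)$ vanishes with its first derivative at each $\theta_i$, and has negative second derivative there. Hence, for small $\epsilon$,

$$\Gamma(\theta^\dagger,\theta)\le-cd(\theta)^2+C\,1\{d(\theta)>\epsilon\}.$$

By Lemma 3, for large $J$ and every $j\in(J/2,J]$,

$$\langle\Pi R_j,g_{\theta^\dagger}\rangle\le-cJ^{1/3}+CN.\tag{11}$$

On the other hand, $\psi(R_j)=|R_{j+1}|^2-|R_j|^2$. By (7), the sum of these terms over $(J/2,J]$ is at least $-CJ^{2/3}$, so one of them is at least $-1$. For that $j$, $\langle R_j,g_{\theta^\dagger}\rangle\ge-C$, and Lemma 4(a) gives $|U_j|\le CJ^{1/6}$. The left side of (11) is then at least $-CJ^{1/6}$. Hence $N\ge cJ^{1/3}$. ■

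### 4.4 Proof of Corollaries

Three classical facts are used (e.g., Karlin, 1968). Zeros are counted with multiplicity, and $\varphi_s$ is the centered normal density with variance $s$.

**(F1)** A non-zero real sum of $r$ exponentials $c_be^{a_b\theta}$ has at most $r-1$ real zeros.

**(F2)** Suppose $\sigma$ is bounded, piecewise continuous, not almost everywhere zero, and has at most $r$ sign changes. Then $\varphi_s*\sigma$ has at most $r$ real zeros.

**(F3)** Let $\phi_1,\dots,\phi_r$ be linearly independent real functions in $L_2(\nu)$, and let $\Lambda$ project onto their orthogonal complement. Let $D_g(x)$ be the determinant with rows $\phi_1,\dots,\phi_r,g$ evaluated at $x=(x_1,\dots,x_{r+1})$. Then

$$\langle\Lambda g,\Lambda h\rangle=c\int D_gD_h\,d\nu^{\otimes(r+1)},$$

with $c>0$ free of $g$ and $h$. This is Andréief's identity combined with the Schur complement formula.

The minima in Table 1 are attained in the examples of Section 3.3. This is clear for compact $\Theta$. Otherwise, the function to be minimized is $|f_\theta|^2+2\langle\phi,f_\theta\rangle$, where $\phi=(j-1)F_{j-1}-jy$ is bounded and continuous with $\phi(0)=-1$. For scale mixtures, this function tends to zero from below as $\theta\to\infty$. For the location model, with the weights used here, $|f_\theta|$ is constant, while $\langle\phi,f_\theta\rangle$ vanishes at infinity and has integral $-2\pi w(0)<0$.

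**Proof.** [Corollary 1] Put $u(t)=\langle t,\Sigma_1t\rangle/2$. The derivatives of $f_\theta$ are $(-u)^rf_\theta$, and are uniformly bounded for $\theta$ near each $\theta_i$. The functions $u^re^{-\theta_iu}$ are linearly independent on any interval of values of $u$. This gives Condition 1.

Apply (F3) with $d\nu=w\,dt$ and a basis of $L$, which has dimension $2k-1$. For almost every $t=(t_1,\dots,t_{2k})$, the numbers $u(t_b)$ are distinct and non-zero, and

$$D_{g_\theta}(t)=c_0+\sum_{b=1}^{2k}c_be^{-\theta u(t_b)}.$$

This function of $\theta$ vanishes with its derivative at each $\theta_i$, because $v_i,f_i'\in L$.

Unless it vanishes identically, (F1) shows that all $2k+1$ coefficients are non-zero, that these zeros are exactly double, and that there are no others. Since $c_0\ne0$, it also stays away from zero at infinity. Thus it has constant sign, and $|D_{g_\theta}(t)|\ge c(t)d(\theta)^2$ with $c(t)>0$. It cannot vanish identically for almost every $t$, because $\Pi f_1''\ne0$. Integration gives Condition 2.

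For Condition 3, put $\beta_{il}=\langle f_l,f_i'\rangle$. The derivative of $\langle f_\theta,f_i'\rangle$ is $\int u^2f_\theta f_iw>0$, so

$$\beta_{il}\ne\beta_{ii}\quad\text{for }l\ne i.\tag{12}$$

Choose $i$ with the largest weight, so that $1/p_i\le k$. Failure of Condition 3 requires

$$\sum_lp_l\beta_{il}=\sum_lm_l\beta_{il}\Big/\sum_lm_l$$

for one of finitely many pairs $(i,m)$. By (12), each equation defines a proper hyperplane section. If $k=2$ and $p_i>1/2$, the only sum to check is $\langle v_i,f_i'\rangle=(1-p_i)(\beta_{ii}-\beta_{il})$, with $l\neq i$, and it is non-zero. ■

**Proof.** [Corollary 2] Condition 1 follows from the independence of the functions $t^re^{\mathrm i\theta_it}$. With $s=1+h$,

$$\langle f_\theta,f_{\theta'}\rangle=2\pi\int\varphi_s(x-\theta)\varphi_s(x-\theta')\,dx=2\pi\varphi_{2s}(\theta-\theta').$$

This gives (12), and hence the claims about Condition 3.

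Let $L^+=\operatorname{span}\{f_i,f_i':i\le k\}=L+\mathbb Rf$. Let $\Lambda$ project onto its orthogonal complement, and let $e$ be a unit vector in $L^+\cap L^\perp$. Then

$$\Gamma(\theta,\theta')=\langle\Lambda f_\theta,\Lambda f_{\theta'}\rangle+\chi(\theta)\chi(\theta'),\qquad\chi(\theta)=\langle e,g_\theta\rangle.$$

Apply (F3) to the first term, representing $f_\theta$ by $\varphi_s(\cdot-\theta)$. The determinant is $e^{-\theta^2/(2s)}$ times a sum of $2k+1$ exponentials with $k$ double zeros. By (F1), it does not change sign, so the first term is non-negative.

It remains to show that $\chi$ has constant sign and $|\chi|\ge cd^2$. This is the non-degeneracy established for Gaussian convolution by Duval (2020), and a short proof is as follows. With $a_0=-\langle e,f\rangle\ne0$, we have $\chi=\varphi_s*\tilde\chi$, where

$$\tilde\chi(\theta)=a_0+\sum_i\left[a_i\varphi_s(\theta-\theta_i)+b_i\varphi_s'(\theta-\theta_i)\right].$$

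The function $\tilde\chi$ is a pointwise limit of functions $\varphi_s*\sigma$, where $\sigma$ equals $a_0$ except on two short adjacent intervals at each $\theta_i$, and is constant on each of them. Such a $\sigma$ has at most $2k$ sign changes. By (F2) and passage to the limit, so does $\tilde\chi$.

By (F2) again, $\chi$ has at most $2k$ zeros. The double zeros at the $\theta_i$ exhaust them, and $\chi(\pm\infty)=a_0$. Condition 2 follows. ■

**Proof.** [Corollary 3] For $0<s<1/2$, take

$$w(t)=e^{t^2}\sum_{b\in\{\pm1,\pm3\}}\varphi_s(t-b).$$

Condition 1 holds as before. For large $h$, $e^{-ht^2}\le Cw(t)$. Hence the linear functional in (1) supplied by Corollary 2 is continuous for the present norm, and (1) holds.

With $x=\theta-\theta'$,

$$\langle f_\theta,f_{\theta'}\rangle=2e^{-sx^2/2}(\cos x+\cos3x).$$

As $s\to0$, this converges with all derivatives to the inner product along the curve $\sqrt2(\cos\theta,\sin\theta,\cos3\theta,\sin3\theta)$ in $\mathbb R^4$. Consider this curve, and put $a=\arccos(1/4)$.

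The vectors $f_1-f_2$ and $f_1'+f_2'$ lie in the sine coordinates. They are independent because

$$3\sin a\cos3a-\cos a\sin3a=-8\cos a\sin^3a\ne0.$$

The non-zero vector $f_1'-f_2'$ lies in the cosine coordinates. Thus $\dim L=3$. The function

$$\chi(\theta)=\left(\cos\theta-\tfrac14\right)^2\left(\cos\theta+\tfrac12\right)=\tfrac14\cos3\theta+\tfrac9{16}\cos\theta+\tfrac1{32}$$

has double zeros at $\pm a$. It therefore equals $\langle e,g_\theta\rangle$ for a vector $e$ spanning $L^\perp$. Taking $\theta^\dagger=\pi$,

$$\langle\Pi g_\pi,f_i''\rangle=\chi(\pi)\chi''(\pm a)/|e|^2<0.$$

Also, since $\cos2a=-7/8$,

$$|\langle f_1-f_2,f_i'\rangle|=2|\sin2a|\,(12\cos^22a-2)>0.$$

Both quantities are free of $p_1$. They are continuous at $s=0$, because the limiting Gram matrix of $L$ is non-singular. Hence both strict inequalities persist for small $s>0$. The first is the sign assumption of Theorem 3, and the second gives Condition 3 whenever $p_1\ne1/2$. ■
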